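\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,epigraph}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\dist}{dist}
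\newcommand{\ARCS}{\texttt{ARCS}}
\newcommand{\ARCSR}{\ensuremath{\texttt{ARCS+}_{\texttt{R}}}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\title{ARCS Revisited: One Sort and One Subgradient Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of both theorems in the \ARCS{} paper of Peng, Tsakiris and Vidal. The first theorem recovers a rotation and the correspondences between noiseless point sets in $O(m\log m)$ time. We obtain it from one sort and a cross product. The second says that subgradient descent over unit quaternions converges linearly to the true rotation despite outliers. Its known proof combines a sharpness estimate with the theory of weakly convex optimization on Stiefel manifolds. We use neither. We apply the definition of a subgradient once, at the projection of the ground truth onto the current tangent plane, and a scalar induction then gives the theorem with its original constants. The same argument yields a larger basin of convergence, which is the best possible in terms of the two data statistics in the theorem.
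\end{abstract}

\section{Introduction}\label{section:intro}
\epigraph{\dots it is an error to believe that rigor in the proof is the enemy of simplicity \cite{Hilbert}.}{David Hilbert}

Wahba's problem \cite{Wahba} asks for the rotation that aligns two matched lists of vectors. Peng, Tsakiris and Vidal \cite{ARCS} studied the version in which the matching is partial and unknown. Their theorems concern noiseless data, so we work in that setting throughout. We write $[m]:=\{1,\dots,m\}$, and $\norm{\cdot}$ is the Euclidean norm.

\begin{problem}[\textit{simultaneous rotation and correspondence search}]\label{problem:SRCS}
We are given $\cQ=\{\bq_i\}_{i\in[m]}$ and $\cP=\{\bp_j\}_{j\in[n]}$ in $\bbR^3$, where $m\geq n$. There are an unknown $\bR^*\in\SO(3)$ and an unknown matching $\cC^*\subset[m]\times[n]$ (no two of its pairs share a first or a second index) such that $\bq_i=\bR^*\bp_j$ for all $(i,j)\in\cC^*$. These pairs of points are the \textit{inliers}, and all other pairs are \textit{outliers}. Find $\bR^*$ and $\cC^*$.
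\end{problem}

The headline result of \cite{ARCS} is that two inliers and nearly linear time suffice.

\begin{theorem}[{\cite[Theorem 1]{ARCS}}]\label{theorem:ARCS}
For point sets in general position with two or more inliers, Problem \ref{problem:SRCS} can be solved in $O(m\log m)$ time and $O(m)$ space.
\end{theorem}

\begin{remark}[\textit{conventions}]\label{remark:gp}
As in \cite{ARCS}, \textit{general position} means that i) the two points of an outlier have different norms, and ii) the inlier points of $\cQ$ do not all lie on one line through the origin. Arithmetic operations and comparisons of real numbers have unit cost.
\end{remark}

The main analytic result of \cite{ARCS} is its other theorem. It states that the refinement step \ARCSR, a Riemannian subgradient method on the sphere $\bbS^3$ of unit quaternions, converges locally to the ground truth at an explicit linear rate. We restate it as Theorem \ref{theorem:convergence} once the notation is in place.

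We prove both theorems in full and quote no lemma of \cite{ARCS} or of the works it relies on. For Theorem \ref{theorem:ARCS}, whose original proof is already short, the gain is modest: we remove the merging loop and the singular value decomposition (\S\ref{section:ARCS}). The main simplification concerns Theorem \ref{theorem:convergence} (\S\ref{section:R}). There the two central ingredients of the original proof, sharpness and the Riemannian subgradient inequality, give way to the single line \eqref{eq:key}.

\section{Prior Art: Generality Versus Brevity}\label{section:prior}
The proof of Theorem \ref{theorem:ARCS} in \cite{ARCS} recognizes inliers by their equal norms, an idea that we keep. It sorts the two sets separately, traverses them with two pointers and three cases, and appeals to the SVD solution of Wahba's problem (e.g., \cite{Arun}). The cross product that we use instead is the idea behind Black's TRIAD method \cite{Black}.

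The proof of Theorem \ref{theorem:convergence} in \cite{ARCS}, which is the only one we know of, has five parts:
i) an entrywise computation expressing the squared residuals as quadratic forms \cite[Proposition 4]{ARCS};
ii) sharpness of the minimum \cite[Proposition 5]{ARCS};
iii) a subgradient inequality on Stiefel manifolds, with a curvature term \cite[Theorem 1]{Li};
iv) nonexpansiveness of the polar retraction \cite[Lemma 1]{Li}; and
v) the convergence theorem built on these \cite[Theorem 4]{Li}.
Part i) can be shortened by a quaternion identity that goes back at least to Faugeras and Hebert \cite{Faugeras}, and on a sphere iv) is elementary and well known. From v) we keep the scalar induction for geometric stepsizes, which belongs to a line of work that includes \cite{Goffin,Davis}. We prove these three facts where we use them and claim none as new.

A second route to linear rates shows that Riemannian subgradients are aligned with the direction of the error. This is the \textit{Riemannian regularity condition} of \cite{Bai,Zhu19}, recently generalized on the sphere in \cite{Wang}, and our inequality \eqref{eq:key} is a condition of that kind. Its closest relatives occur in robust subspace recovery \cite{Maunu,Zhu18,Zhu19}, where a cosine times an inlier statistic is likewise weighed against an outlier statistic. Those estimates come from explicit formulas for the subgradients, and they concern a different objective and a finer outlier statistic. For rotations, \cite{Bohorquez} proves finite-time convergence of a subgradient flow under a random data model.

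The first route thus pays for curvature, and the second computes subgradients. Can both be avoided?

\section{ARCS: Neighbors \& Cross Products}\label{section:ARCS}
\myparagraph{Basic Idea} If the two point sets are sorted together, then the two points of each inlier end up side by side.

\begin{proof}[Proof of Theorem \ref{theorem:ARCS}]
Put all $m+n$ points, labeled by set and index, in one list, and sort it by squared norm. The two points of an inlier have the same norm. No third entry has that norm, since it would form an outlier with one of them, against i) of Remark \ref{remark:gp}. So the two points are neighbors in the list. Conversely, by i), neighbors of equal norm from different sets form an inlier. One scan therefore finds $\cC^*$.

Let $(\bq,\bp)$ be the inlier of largest norm. By ii) we have $\bq\neq\bm{0}$, and a second scan finds an inlier $(\bq',\bp')$ with $\bq\times\bq'\neq\bm{0}$. Rotations preserve cross products, so
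\begin{equation*}
\bR^*=\begin{bmatrix}\bq&\bq'&\bq\times\bq'\end{bmatrix}\begin{bmatrix}\bp&\bp'&\bp\times\bp'\end{bmatrix}^{-1}.
\end{equation*}
The matrix being inverted has determinant $\norm{\bp\times\bp'}^2=\norm{\bq\times\bq'}^2>0$. Sorting takes $O(m\log m)$ time, the rest takes $O(m)$ time, and the space used is $O(m)$.
\end{proof}

Only $+,-,\times,\div$ and comparisons occur, so the algorithm runs exactly on rational input.

\section{ARCS+: Linear Convergence Without Sharpness}\label{section:R}
In the second theorem correspondences are supplied, but some of them are wrong.

\begin{problem}[\textit{noiseless robust rotation search}]\label{problem:RRS}
We are given pairs $(\by_i,\bx_i)\in\bbR^3\times\bbR^3$, $i\in[\ell]$. For an unknown $\bR^*\in\SO(3)$ and an unknown set $\cI^*$ of $k^*$ indices, $\by_i=\bR^*\bx_i$ whenever $i\in\cI^*$. The other pairs are arbitrary. Find $\bR^*$.
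\end{problem}

We write the objective as a sum of two seminorms, analyze one iteration, and then iterate.

\subsection{Step 1: Two Seminorms}
Identify $\bbR^4$ with the quaternions and $\bbR^3$ with the imaginary ones. A unit quaternion $\bw$ represents the rotation $\bx\mapsto\bw\bx\bw^{-1}$; let $\pm\bw^*$ represent $\bR^*$. The norm is multiplicative, so $\norm{\by_i-\bw\bx_i\bw^{-1}}=\norm{\by_i\bw-\bw\bx_i}$ on $\bbS^3$. The sum of the residuals is therefore the restriction to $\bbS^3$ of
\begin{equation*}
h:=f+g,\qquad f(\bw):=\sum_{i\in\cI^*}\norm{\by_i\bw-\bw\bx_i},\qquad g(\bw):=\sum_{i\notin\cI^*}\norm{\by_i\bw-\bw\bx_i}.
\end{equation*}
Each $\by_i\bw-\bw\bx_i$ is linear in $\bw$, so $f$ and $g$ are seminorms on $\bbR^4$. Since a quadratic form is determined by its values on $\bbS^3$, our $h$ is exactly the objective $\sum_i\sqrt{\bw^\top\bD_i\bw}$ of \cite{ARCS}. Put
\begin{equation*}
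a:=\min\{f(\bu):\bu\in\bbS^3,\ \bu\perp\bw^*\},\qquad b:=\max\{g(\bu):\bu\in\bbS^3\}.
\end{equation*}
In \cite{ARCS} these numbers are called $k^*\eta_{\min}$ and $(\ell-k^*)\eta_{\max}$. As $f(\bw^*)=0$, the triangle inequality gives
\begin{equation}\label{eq:invariance}
f(\bu+\lambda\bw^*)=f(\bu)\qquad\text{for all }\bu\in\bbR^4,\ \lambda\in\bbR.
\end{equation}
Let $L$ be a Lipschitz constant of $h$ on $\bbR^4$ (Appendix \ref{appendix:Lipschitz} shows that one on $\bbS^3$ would also do). Then subgradients of $h$ have norm at most $L$. Also $a\leq L$, because $f(\bu)\leq h(\bu)-h(\bm{0})\leq L$ on $\bbS^3$.

\subsection{Step 2: One Iteration}
\myparagraph{Algorithm} At $\bw\in\bbS^3$, with stepsize $\gamma>0$, \ARCSR{} picks any subgradient $\bxi$ of $h$ at $\bw$ and moves to
\begin{equation}\label{eq:update}
\bw^+:=\frac{\bw-\gamma\bv}{\norm{\bw-\gamma\bv}},\qquad\text{where }\bv:=\bxi-\ip{\bxi}{\bw}\bw.
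\end{equation}

\myparagraph{Theory} The original proof compares $h(\bw)$ with $h(\bw^*)$. The chord $\bw^*-\bw$ is not tangent to the sphere, so $\bxi$ and $\bv$ act differently on it, and this is the source of the curvature term. We compare $h(\bw)$ with $h(\bz)$ instead, where $\bz$ is the projection of $\bw^*$ onto the affine tangent space at $\bw$. Then $\bxi$ and $\bv$ agree on $\bz-\bw$, and $f(\bz)$ is an explicit multiple of $f(\bw)$.

\begin{prop}\label{prop:step}
Let $\bw\in\bbS^3$ satisfy $c:=\ip{\bw}{\bw^*}\geq0$, and put $s:=\sqrt{1-c^2}$. Then
\begin{equation*}
\norm{\bw^+-\bw^*}^2\leq\norm{\bw-\bw^*}^2-2\gamma s(ac-b)+\gamma^2L^2.
\end{equation*}
\end{prop}

\begin{proof}
Let $\bz:=\bw^*+(1-c)\bw$. The vectors $\bw-\bz=c\bw-\bw^*$ and $\bw-c\bw^*$ both have length $s$, and the latter is orthogonal to $\bw^*$. By \eqref{eq:invariance}, $f(\bz)=(1-c)f(\bw)$ and $f(\bw)=f(\bw-c\bw^*)\geq as$. The definition of a subgradient and the triangle inequality for $g$ now give
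\begin{equation}\label{eq:key}
-\ip{\bv}{\bw^*}=\ip{\bxi}{\bw-\bz}\geq h(\bw)-h(\bz)\geq cf(\bw)-g(\bw-\bz)\geq s(ac-b).
\end{equation}
Since $\bv\perp\bw$, we have $N:=\norm{\bw-\gamma\bv}\geq1$. As $\bw^+$ and $\bw^*$ are unit vectors, $\norm{N\bw^+-\bw^*}^2=N\norm{\bw^+-\bw^*}^2+(N-1)^2$. Hence
\begin{equation*}
\norm{\bw^+-\bw^*}^2\leq\norm{\bw-\gamma\bv-\bw^*}^2=\norm{\bw-\bw^*}^2+2\gamma\ip{\bv}{\bw^*}+\gamma^2\norm{\bv}^2.
\end{equation*}
It remains to insert \eqref{eq:key} and $\norm{\bv}\leq\norm{\bxi}\leq L$.
\end{proof}

\subsection{Step 3: All Iterations}
Let $\bw^{(0)},\bw^{(1)},\dots$ be generated by \eqref{eq:update} with stepsizes $\gamma^{(t)}=\beta^t\gamma^{(0)}$, where $\beta,\gamma^{(0)}>0$. Write
\begin{equation*}
d_t:=\dist(\bw^{(t)},\pm\bw^*)=\min\{\norm{\bw^{(t)}-\bw^*},\norm{\bw^{(t)}+\bw^*}\}.
\end{equation*}
In \cite{ARCS} the number $\rho$ below is a radius on which the minimum is sharp. Here it may be any positive number.

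\begin{theorem}[{\cite[Theorem 2]{ARCS}}]\label{theorem:convergence}
Assume $\alpha:=a/\sqrt2-b>0$. Let $\rho>0$ and $d_0\leq\min\{\alpha/L,\rho\}$, and put $e_0:=\min\{\max\{d_0,\alpha/(2L)\},\rho\}$. If
\begin{equation*}
\gamma^{(0)}<\min\bigg\{\frac{2e_0(\alpha-Le_0)}{L^2},\frac{e_0}{2(\alpha-Le_0)}\bigg\},\qquad
1+2\Big(L-\frac{\alpha}{e_0}\Big)\gamma^{(0)}+\frac{L^2(\gamma^{(0)})^2}{e_0^2}\leq\beta^2<1,
\end{equation*}
then $d_t\leq\beta^te_0$ for every $t\geq0$.
\end{theorem}

\begin{proof}
With $\kappa:=\alpha-Le_0$ and $\tau:=\gamma^{(0)}/e_0$, the hypotheses give $\kappa>0$ and
\begin{equation}\label{eq:parameters}
d_0\leq e_0,\qquad 2\kappa\tau\leq1,\qquad 1-2\kappa\tau+L^2\tau^2\leq\beta^2<1.
\end{equation}
Suppose that $d:=d_t\leq e:=\beta^te_0$, and note that $\gamma^{(t)}=\tau e$. Apply Proposition \ref{prop:step} at $\bw=\bw^{(t)}$, choosing the sign of $\bw^*$ so that $c\geq0$ and thus $d=\norm{\bw-\bw^*}$. From $s^2=d^2(1+c)/2$ we get $d/\sqrt2\leq s\leq d$. Moreover $1-c=\ip{\bw}{\bw-\bw^*}\leq d\leq e_0$ and $a\leq L$. Therefore
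\begin{equation}\label{eq:margin}
s(ac-b)\geq d\Big(\frac{ac}{\sqrt2}-b\Big)=d\Big(\alpha-\frac{a(1-c)}{\sqrt2}\Big)\geq\kappa d.
\end{equation}
Using $0\leq d\leq e$ and $1-2\kappa\tau\geq0$, we conclude that
\begin{equation}\label{eq:induction}
d_{t+1}^2\leq d^2-2\kappa\tau ed+L^2\tau^2e^2\leq(1-2\kappa\tau)ed+L^2\tau^2e^2\leq\beta^2e^2.
\end{equation}
The theorem follows by induction.
\end{proof}

\section{Discussion and Future Work}
The factor $\sqrt2$ in $\alpha$ and the radius $\alpha/L$ enter only through \eqref{eq:margin}, whose purpose is to match the constants of \cite{ARCS}. Proposition \ref{prop:step} itself gives progress as soon as $ac>b$. This leads to the following result, proved in Appendix \ref{appendix:basin}.

\begin{prop}\label{prop:basin}
\textnormal{(i)} Suppose $a>b$ and $|\ip{\bw^{(0)}}{\bw^*}|\geq c_0$ for some $c_0\in(b/a,1)$. Put $e_0:=\sqrt{2-2c_0}$ and $\kappa:=(ac_0-b)/\sqrt2$. With $\gamma^{(0)}=\kappa e_0/L^2$ and $\beta^2=1-\kappa^2/L^2$, we have $d_t\leq\beta^te_0$ for all $t$.

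\textnormal{(ii)} For each $r\in(0,1)$ there is an instance of Problem \ref{problem:RRS} with $b/a=r$ in which some $\hat\bw\in\bbS^3$ with $\ip{\hat\bw}{\bw^*}=r$ is, for a suitable subgradient, fixed by \eqref{eq:update} for every stepsize.
\end{prop}

A rotation error of angle $\omega$ corresponds to $|\ip{\bw}{\bw^*}|=\cos(\omega/2)$. So under the hypothesis $\alpha>0$ of Theorem \ref{theorem:convergence}, part (i) covers every initial rotation within $90$ degrees of $\bR^*$. By part (ii), no larger basin can be guaranteed for all choices of subgradients from $a$ and $b$ alone.

Some limitations remain. The stepsizes depend on $a$ and $b$, which are unknown in practice. The bound by $b$ treats outliers as adversarial, whereas random outliers partly cancel \cite{Zhu18,Bohorquez}; it would be useful to capture that cancellation with an equally short argument. Finally, we have not treated noise, the outlier removal stage of \cite{ARCS}, or the $O(\varepsilon^{-4})$ stationarity bound quoted there from \cite{Li}. None of these is part of either theorem.

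\appendix
\section{Proof of Proposition \ref{prop:basin}}\label{appendix:basin}
\myparagraph{Convergence (i)} Put $\tau:=\gamma^{(0)}/e_0=\kappa/L^2$. Since $0<\kappa\leq a/\sqrt2\leq L/\sqrt2$, the conditions \eqref{eq:parameters} hold. In the notation of the proof of Theorem \ref{theorem:convergence}, $d\leq e_0$ means $c\geq c_0$, and then $s(ac-b)\geq d(ac_0-b)/\sqrt2=\kappa d$. This replaces \eqref{eq:margin}, and \eqref{eq:induction} applies unchanged.

\myparagraph{Optimality (ii)} Write $\bw=w_1+w_2\mathbf{i}+w_3\mathbf{j}+w_4\mathbf{k}$. Take $\bw^*=1$ and the inliers $(\mathbf{i},\mathbf{i})$, $(\mathbf{j},\mathbf{j})$, $(\mathbf{k},\mathbf{k})$. Then
\begin{equation*}
f(\bw)=2\sqrt{w_3^2+w_4^2}+2\sqrt{w_2^2+w_4^2}+2\sqrt{w_2^2+w_3^2}\geq4w_4.
\end{equation*}
For a unit vector with $w_1=0$, each root is at least its radicand, so $f\geq4$, with equality at $\mathbf{k}$. Thus $a=4$.

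Let $\sigma:=\sqrt{1-r^2}$ and $\hat\bw:=r+\sigma\mathbf{k}$. Add one outlier, with $\bx=2r\mathbf{i}$ and $\by=\hat\bw\bx\hat\bw^{-1}\neq\bx$. Writing $\bw=\hat\bw\bu$, we find
\begin{equation*}
g(\bw)=\norm{\bx\bu-\bu\bx}=4r\sqrt{u_3^2+u_4^2},\qquad u_4=rw_4-\sigma w_1.
\end{equation*}
So $b=4r$, and for all $\bw\in\bbR^4$,
\begin{equation*}
h(\bw)\geq4w_4-4r(rw_4-\sigma w_1)=4\sigma\ip{\hat\bw}{\bw},
\end{equation*}
with equality at $\bw=\hat\bw$. Hence $\bxi=4\sigma\hat\bw$ is a subgradient at $\hat\bw$, and it gives $\bv=\bm{0}$ in \eqref{eq:update}. \qed

\section{Lipschitz Constants on the Sphere}\label{appendix:Lipschitz}
The statement in \cite{ARCS} does not specify the set on which $h$ is $L$-Lipschitz. We used only $\norm{\bv}\leq L$ and $a\leq L$, and both hold even if that set is just $\bbS^3$. Indeed, for orthonormal $\bw,\bu$, homogeneity then gives
\begin{equation*}
h(\bw+\lambda\bu)\leq h(\bw)+L|\lambda|+O(\lambda^2)\qquad\text{as }\lambda\to0.
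\end{equation*}
Hence $\ip{\bv}{\bu}=\ip{\bxi}{\bu}\leq L$ for every unit $\bu\perp\bw$, that is, $\norm{\bv}\leq L$. At $\bw=\bw^*$, \eqref{eq:invariance} and the convexity of $g$ give $h(\bw^*+\lambda\bu)+h(\bw^*-\lambda\bu)\geq2h(\bw^*)+2a|\lambda|$. Comparing the two bounds as $\lambda\to0$ yields $a\leq L$.

\end{document}
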